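# The Price of Unknown Topology in Worst-Case Online Voltage Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-mistake guarantees for voltage control under uncertain topology have assumed that every model in a convex uncertainty set can be regulated. We determine what is achievable when only the actual grid can be. We consider linearized radial grids with $n$ buses, each with a meter and an identical inverter. Disturbances are adversarial, may depend on the injections, and move voltages by at most $\eta$ per step. Suppose that full information suffices to keep voltage deviations within $b$, and that the inverters can move a voltage by at most a constant $D\ge b+\eta$. Then the minimax number of violations of a limit $B$ is infinite for $B<b+\eta$, is $2^{\Theta(n)}$ for $b+\eta<B<2b+\eta$, and is $O(n^2)$ for $B>2b+\eta$. The lower bound covers centralized, randomized controllers with unlimited computation. The exponential regime disappears if the topology is known, even when the reactances are not. We also exhibit the exponential barrier in a lossless AC network with constant loads, exact measurements and one small autonomous converter.

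## I. Introduction

Distribution grid operators increasingly rely on inverters to keep voltages within limits. The inverter at a stressed bus is often too small to fix the problem alone, so other inverters must help. Which of them can help depends on the topology, and records of the topology are frequently incomplete or out of date. This raises a basic question: *if a grid can be regulated by someone who knows it, can it be regulated, after a reasonable number of violations, by someone who does not?*

Several families of methods bear on this question. Local controllers need little network information [1], [2], but they can settle outside the limits even when a safe dispatch exists [3]. Feedback optimization coordinates the inverters using some sensitivity information [4], [5]. A recent data-driven method converges to a neighborhood of a KKT point of the nonlinear problem under fixed exogenous injections [6]. Inverter probing can recover the topology when noise is absent or can be averaged out [7]. These results do not bound the number of violations under adversarial disturbances.

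Yeh, Yu, Shi and Wierman [8], [9] obtained such a bound using the consistent model chasing framework of Ho et al. [10]. With a Steiner point selector, their bound is polynomial in $n$. The framework has since been shown to be minimax optimal for a scalar regulation problem [11]. However, the guarantee in [8] requires a safe action for *every* matrix in a *convex* uncertainty set. Installing enough inverter capacity for the actual grid does not ensure this. For example, the set used in the experiments of [8] contains the zero matrix, for which the requirement says that no control is needed.

A separate literature shows that bounded adversarial errors can make learning exponentially slow. Examples include worst-case system identification [12], statistical queries [13] and misspecified linear bandits [14], [15]. We borrow from [14], [15] the idea of hiding nearly orthogonal signals below the error level, and our exponent in Theorem 3 has the same form as theirs. Their constructions use freely designed features and scalar feedback. Here the model must be a physical tree and every voltage is observed. This structure confines the hardness to an interval of voltage limits, whose endpoints we find exactly.

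### A. Contributions

We use the linear model of [8], with identical inverters at all buses and disturbances that may depend on the injections. We assume feasibility only for the true grid.

1. We prove that the problem has an impossible, an exponential and a polynomial regime (Theorem 1). The main step is a lower bound for all controllers. Its instances meet the assumptions of [8] except for convexity of the uncertainty set.
2. We show that topology causes the exponential regime. In this regime, the worst-case cost of $N$ candidate topologies is $N$ violations up to factors polynomial in $n$, for $N$ up to exponential size (Theorem 2).
3. For margins between $7\eta$ and $b-3\eta$, we determine the exponent up to a constant factor. We also determine, up to a constant factor, how many buses must be left unprotected to avoid exponential cost (Theorem 3). The matching controller applies a certificate of infeasibility as its next injection.
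4. We reproduce the barrier under exact lossless AC power flow, with a voltage-balancing converter in place of the adversary (Theorem 5).

## II. Model

Consider a tree on buses $\{0,1,\dots,n\}$, rooted at the substation $0$. For $j\ge1$, let $\pi(j)$ be the parent of $j$, let $x_j>0$ be the reactance of the line between them, and let $S_j$ consist of $j$ and its descendants. In the linearized DistFlow model [16], the sensitivity of squared voltage magnitudes to reactive injections is

$$X^\star=2\sum_{j=1}^n x_j\mathbf 1_{S_j}\mathbf 1_{S_j}^\top. \tag{1}$$

This matrix is symmetric, positive definite and entrywise nonnegative.

As in the case study of [8], all inverters have the same rating. We choose units so that injections lie in $Q=[-1,1]^n$. Let $v(t)$ be the deviation of the squared voltages from nominal. Then

$$v(t+1)=X^\star q(t)+v^{\mathrm{par}}(t),\qquad t\ge0, \tag{2}$$

where $q(0)=0$ and $v^{\mathrm{par}}$ collects all effects that the controller does not command. For $t\ge1$, put $u(t)=q(t)-q(t-1)$ and $w(t)=v^{\mathrm{par}}(t)-v^{\mathrm{par}}(t-1)$. The observed change in voltage is

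$$y(t):=v(t+1)-v(t)=X^\star u(t)+w(t). \tag{3}$$

At step $t\ge1$, a controller sees $v(1),\dots,v(t)$ and chooses $q(t)\in Q$, possibly at random. Equivalently, it chooses $u(t)\in Q_t:=Q-q(t-1)$. Bus $i$ *violates* the limit $B$ if $|v_i(t+1)|>B$. The step is a *mistake* if some bus does.

## III. Limits of Robust Online Voltage Control

This section presents the controller behind two of our upper bounds, followed by the assumptions and results.

### A. Algorithm

Algorithm 1 pairs a model selector with a control oracle, as in [8], [10]. Both of its oracles remain useful when the selected model has no safe action. The first minimizes the potential associated with local Volt/VAR control [1], [2]. The second tests a model that predicts large violations by playing its dual solution.

---

**Algorithm 1: Model chasing without feasible models**

Fix one of the two oracles. Set $\hat X_1=0$ and $t=1$.

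1. Query the oracle.

   **Oracle $\Pi_{\rm wide}$.** Choose
   $$u(t)\in\arg\min_{u\in Q_t}\ v(t)^\top u+\tfrac12u^\top\hat X_tu. \tag{4}$$

   **Oracle $\Pi_{\rm dual}$.** Solve the linear program
   $$\begin{aligned}\psi_t&=\min_{u\in Q_t}\sum_i\big(|v_i(t)+(\hat X_tu)_i|-b\big)_+\\&=\max_{\lambda\in Q}\min_{u\in Q_t}\ \lambda^\top(v(t)+\hat X_tu)-b\|\lambda\|_1.\end{aligned} \tag{5}$$
   If $\psi_t\le3n\eta$, choose a minimizer of the first line. Otherwise, take a maximizer $\lambda$ and *probe*: apply $q(t)=-\lambda$, increment $t$ without changing the model, and choose $q(t)=\lambda$.

2. Apply the chosen action and observe $y(t)$.
3. Let $\hat X_{t+1}$ be the Frobenius projection of $\hat X_t$ onto the symmetric positive semidefinite matrices $X$ with $\|y(t)-Xu(t)\|_\infty\le\eta$.
4. Increment $t$ and repeat.

---

The two lines of (5) agree by the minimax theorem and the identity $(|z|-b)_+=\max_{|\lambda|\le1}(\lambda z-b|\lambda|)$.

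### B. Assumptions

Throughout, $b,\eta>0$ and $D\ge b+\eta$ are known to the controller.

**Assumption 1.** For all $t\ge1$, $\|w(t)\|_\infty\le\eta$.

**Assumption 2.** The tree belongs to a known family $\mathcal T$, and $\|X^\star\mathbf 1\|_\infty\le D$.

Thus $D$ bounds the voltage change that all inverters together can produce. Equivalently, every row of $X^\star$ has $\ell_1$ norm at most $D$. The reactances are otherwise unknown.

**Assumption 3.** For every $t\ge0$, some $q\in Q$ satisfies $\|X^\star q+v^{\mathrm{par}}(t)\|_\infty\le b$.

We write the limit as

$$B=b+\eta+\epsilon$$

and call $\epsilon$ the *margin*. For $\epsilon>0$, Assumption 3 is the feasibility assumption of [8], imposed only on the true grid and the realized disturbances.

An *instance* consists of $X^\star$ and a rule giving $v^{\mathrm{par}}(t)$ as a function of $q(0),\dots,q(t)$, such that the assumptions hold for every action sequence. Dependence on the injections accounts for modeling errors and for the responses of other devices. Against a deterministic controller, such a rule reduces to a sequence fixed in advance.

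**Definition 1.** $M^\star(\mathcal T)$ is the infimum over controllers of the supremum over instances of the expected total number of mistakes. We write $M_n^\star$ when $\mathcal T$ contains all trees on $\{0,\dots,n\}$.

### C. Main result

**Theorem 1 (Main Result).** *Fix $b,\eta,D,\epsilon$. Under Assumptions 1–3:*

1. *If $\epsilon<0$, then $M_n^\star=\infty$ for all $n\ge2$.*
2. *If $0<\epsilon<b$, there is $\kappa=\kappa(b,\eta,\epsilon)>0$ such that*
$$\frac{e^{\kappa n}}{4n^2}-1\ \le\ M_n^\star\ \le\ n\left(1+\frac{4D}{\epsilon}\right)^n.$$
3. *If $\epsilon>b$, Algorithm 1 with $\Pi_{\rm wide}$ makes at most $4n^2D^2/(\epsilon-b)^2$ mistakes.*

Finitely many mistakes are therefore achievable above $b+\eta$, while subexponentially many require a limit of at least $2b+\eta$. In the hard instances, every candidate grid can be regulated against every element of a known convex set of disturbances. It is the averages of the candidates that cannot be regulated. Convexity is thus essential to the polynomial bound of [8].

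The next result separates the role of the topology from that of the reactances.

**Theorem 2 (Candidate topologies).** *Let $\epsilon>0$ and $K=D/\epsilon$. Under Assumptions 1–3:*

1. *Every family of $N$ trees satisfies $M^\star(\mathcal T)\le Nn(1+8K)^{1+16K\ln n}$.*
2. *If $\epsilon\ge2\eta(1+2\ln n)$, every family of $N$ trees satisfies $M^\star(\mathcal T)\le N+1$.*
3. *If $\epsilon<b$, $\kappa n\ge1$ and $1\le N\le e^{\kappa n}/n$, some family of at most $N$ trees satisfies $M^\star(\mathcal T)\ge(\kappa N-1)/4$. This holds even if the reactances of each candidate are known.*

For $N=1$ and fixed $K$, the first bound is polynomial in $n$. Hence the threshold for polynomially many mistakes is $b+\eta$ with a known topology and $2b+\eta$ with an unknown one.

Finally, we quantify two ways to reduce the exponential cost: increasing the margin, and giving up on some buses.

**Theorem 3 (Margin and coverage).** *Suppose that Assumptions 1–3 hold and $7\eta\le\epsilon\le b-3\eta$.*

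1. *For a universal constant $C$,*
$$\frac1{4n^2}\exp\left(\frac{n\eta^2}{1024\,\epsilon^2}\right)-1\ \le\ M_n^\star\ \le\ Cn^2\,2^{96n\eta^2/\epsilon^2}.$$
2. *Under Algorithm 1 with $\Pi_{\rm dual}$, at most $3n\eta/(\epsilon-\eta)$ buses violate the limit in each step, with at most $8n^2D^2/\eta^2$ exceptional steps.*
3. *For fixed parameters and large $n$, every controller has an instance on which, with probability at least $1/2$, at least $n\eta/(128\epsilon)$ buses violate the limit in each of $2^{\Omega(n)}$ steps.*

In this range, protecting every bus at polynomial cost requires a margin of order $\eta\sqrt{n/\log n}$. With a known topology, a margin of order $\eta\log n$ suffices for two mistakes.

## IV. Proofs

We first construct the hard instances, then analyze the controllers, and finally combine the results. We use Hoeffding's inequality [17]: independent uniform signs $\sigma_k$ satisfy $\Pr[\sum_kc_k\sigma_k>r]\le\exp(-r^2/(2\sum_kc_k^2))$ for $r>0$.

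### A. Lower bound

Take two copies of a feeder, one with an overvoltage and one with an undervoltage. The remedy is to absorb reactive power on the first and inject it on the second. A controller that cannot tell which inverter is on which copy produces almost no difference between them, and a small disturbance erases what remains.

In this subsection, $0<\epsilon<b$ and

$$\nu=\min\{\eta/2,\ (b-\epsilon)/5\},\qquad \Delta=\epsilon+4\nu.$$

Note that $\Delta+\nu\le b$. The feeder may have any shape, provided that each single inverter has a small effect.

**Theorem 4 (Twin feeders).** *Let $Y$ be the matrix (1) of a feeder with $m$ buses. Put $a=\|Y\mathbf 1\|_\infty$ and $\gamma=\max_{j,k}Y_{jk}$, and suppose $\eta+\Delta\le a\le D$. Let $J$ be a nonempty set of buses with*

$$|J|\gamma\le\nu/2,\qquad (Y\mathbf 1)_j\ge a-\nu/2\quad(j\in J). \tag{6}$$

*Let $E=\nu^2/(16a\gamma)$ and $1\le N\le e^E/(2m)$. There are $N$ instances, each made of two copies of the feeder, with the following property. For every controller, on one of these instances and with probability at least $1/2$, at least $|J|/2$ buses violate the limit at every odd step $t\le NE/(2m)$.*

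*Proof. Step 1: the grids.* Attach copies $+1$ and $-1$ of the feeder to the substation. Label the buses $(j,s)$, where $1\le j\le m$ and $s=\pm1$. A *wiring* is a vector $\sigma\in\{\pm1\}^m$ with $\sigma_j=1$ on $J$. It places bus $(j,s)$ at position $j$ of copy $s\sigma_j$.

Write an action as $q_{j,s}=\bar q_j+s\tilde q_j$, and let $\odot$ denote the entrywise product. The matrix $X^\sigma$ of this grid has row sums at most $a$, and

$$(X^\sigma q)_{j,s}=(Y\bar q)_j+s\sigma_j\big(Y(\sigma\odot\tilde q)\big)_j. \tag{7}$$

Say that $q$ *exposes* $\sigma$ if $\|Y(\sigma\odot\tilde q)\|_\infty>\nu$.

*Step 2: the candidates.* Draw $\sigma^1,\dots,\sigma^N$ independently and uniformly among wirings, and let $L=\lceil m/E\rceil$. Suppose that one action exposes $\sigma^l$ for all $l$ in a set $I$ of size $L$. The coordinates in $J$ contribute at most $|J|\gamma\le\nu/2$ to each entry of $Y(\sigma^l\odot\tilde q)$. Hence there are rows $j_l$ and signs $\theta_l$ with

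$$\sum_{l\in I}\theta_l\sum_{k\notin J}Y_{j_lk}\,\sigma^l_k\,\tilde q_k>L\nu/2.$$

By linearity, this also holds for some $\tilde q\in\{\pm1\}^m$.

For fixed $I$, rows, signs and $\tilde q$, the squared coefficients sum to at most $La\gamma$. The inequality therefore has probability at most $\exp(-L\nu^2/(8a\gamma))=e^{-2LE}$. A union bound over these choices gives

$$2^m(2mN)^Le^{-2LE}\le2^me^{-LE}\le(2/e)^m<1.$$

We can thus fix a list in which every action exposes at most $L-1<m/E$ entries.

*Step 3: feasibility.* Let $h=Y\mathbf 1/a\in[0,1]^m$. Put $d_j=b-\nu+\Delta h_j$ on $J$ and $d_j=0$ elsewhere. Define the compact convex set

$$\mathcal V=\big\{(sd_j+\xi h_j+e_{j,s})_{j,s}:\ |\xi|\le\eta,\ \|e\|_\infty\le\nu\big\}.$$

Given any element of $\mathcal V$ and any wiring, take $\bar q=-(\xi/a)\mathbf 1$ and $\tilde q=-(\Delta/a)\sigma$. This action lies in $Q$ because $\eta+\Delta\le a$. By (7), the resulting voltage at $(j,s)$ is

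$$sd_j-s\sigma_j\Delta h_j+e_{j,s}.$$

Its magnitude is at most $(b-\nu)+\nu$ on $J$ and at most $\Delta+\nu\le b$ elsewhere. So Assumption 3 holds whenever $v^{\mathrm{par}}(t)\in\mathcal V$.

*Step 4: the disturbance.* Let $g(t)=Y(\sigma\odot\tilde q(t))$ if $q(t)$ does not expose $\sigma$, and $g(t)=0$ otherwise. For even $t$, let $\xi(t)=0$. For odd $t$, let $\xi(t)=\pm(\eta-2\nu)$. The sign is chosen, as a function of $\bar q(t)$ alone, so that $\xi(t)(Y\bar q(t))_j\ge0$ for at least half of the $j\in J$. Set

$$v^{\mathrm{par}}_{j,s}(t)=sd_j+\xi(t)h_j-s\sigma_jg_j(t).$$

This vector lies in $\mathcal V$, and each entry changes by at most $(\eta-2\nu)+2\nu=\eta$ per step. Each wiring thus defines an instance.

*Step 5: the violations.* If $q(t)$ does not expose $\sigma$, then

$$v_{j,s}(t+1)=(Y\bar q(t))_j+\xi(t)h_j+sd_j, \tag{8}$$

which does not depend on $\sigma$. The initial action $q(0)=0$ exposes nothing.

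Fix the controller's random choices and run it on the reference system (8). Its actions at steps $t\le NE/(2m)$ expose at most $N/2$ entries of the list. For every other entry, induction on $t$ shows that the real run equals the reference run through these steps. Averaging over the random choices, some entry has this property with probability at least $1/2$.

At each odd step of the reference run, at least half of the $j\in J$ satisfy

$$\begin{aligned}\max_s|v_{j,s}(t+1)|&=|(Y\bar q(t))_j+\xi(t)h_j|+d_j\\&\ge b-\nu+(\eta-2\nu+\Delta)h_j\\&\ge b+\eta+\Delta-\tfrac72\nu\ =\ B+\nu/2.\end{aligned}$$

The last inequality uses $h_j\ge1-\nu/(2a)$ and $\eta-2\nu+\Delta\le a$. ∎

**Lemma 1 (Uniform lines).** *Let $a=\eta+\Delta$ and $\kappa=\nu^2/(64a^2)$. Suppose $\kappa n\ge1$ and $1\le N\le e^{\kappa n}/n$. There are $N$ instances on $n$ buses such that every controller, on one of them and with probability at least $1/2$, has at least $n\nu/(32a)$ violating buses at every odd step $t\le\kappa N$.*

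*Proof.* Let $m=\lfloor n/2\rfloor$. Take a path with equal reactances, so that $Y_{jk}=\gamma\min(j,k)/m$. Choose $\gamma=2a/(m+1)\le4a/n$. Then $\|Y\mathbf 1\|_\infty=a\le b+\eta\le D$ and $E\ge\kappa n$.

Let $J$ be the last $\lfloor\nu/(2\gamma)\rfloor$ buses. The condition $\kappa n\ge1$ implies $n\nu/(8a)\ge1$, so $J$ is nonempty and $|J|\ge n\nu/(16a)$. For $j\in J$,

$$a-(Y\mathbf 1)_j=\frac\gamma m\sum_{k>j}(k-j)\le\gamma|J|\le\nu/2.$$

Thus (6) holds and Theorem 4 applies. If $n$ is odd, attach the spare bus directly to the substation, with a small reactance and no disturbance. ∎

### B. Upper bounds

By (2) and Assumption 3 at time $t-1$, at every step there is $u^\star\in Q_t$ with

$$\|v(t)+X^\star u^\star\|_\infty\le b. \tag{9}$$

We begin with Algorithm 1. Write $\hat v=v(t)+\hat X_tu(t)$ for its prediction, and

$$r_t=\|v(t+1)-\hat v\|_\infty=\|y(t)-\hat X_tu(t)\|_\infty$$

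for the prediction error. The first lemma is the classical analysis of the relaxation method [18].

**Lemma 2 (Large errors are rare).** *For $\theta>0$, at most $4n^2D^2/\theta^2$ of the steps followed by a projection have $r_t>\eta+\theta$.*

*Proof.* Each projection is onto a closed convex set containing $X^\star$, so

$$\|\hat X_{t+1}-X^\star\|_F^2\le\|\hat X_t-X^\star\|_F^2-\|\hat X_{t+1}-\hat X_t\|_F^2.$$

If $r_t>\eta+\theta$, then $\|(\hat X_{t+1}-\hat X_t)u(t)\|_\infty>\theta$. Since $\|u(t)\|_2\le2\sqrt n$, the squared distance falls by at least $\theta^2/(4n)$. Initially it is $\|X^\star\|_F^2\le nD^2$. ∎

The next lemma is an application of the discrete maximum principle.

**Lemma 3 ($\Pi_{\rm wide}$ bounds the deviation).** *The action (4) satisfies $\|v(t+1)\|_\infty\le2b+r_t$.*

*Proof.* Let $q^\star$ be given by Assumption 3 at time $t$, and let $v^\star=X^\star q^\star+v^{\mathrm{par}}(t)$. Put $p=q(t)-q^\star$ and $z=X^\star p=v(t+1)-v^\star$, with $z_0=0$. By (1),

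$$z_j-z_{\pi(j)}=2x_j\mathbf 1_{S_j}^\top p. \tag{10}$$

Suppose $\max_iz_i>0$, and choose a maximizer $j$ nearest the root. Then $\mathbf 1_{S_j}^\top p>0$, while $\mathbf 1_{S_k}^\top p\le0$ for each child $k$ of $j$. Subtracting gives $p_j>0$, and so $q_j(t)>-1$.

The gradient of (4) at its minimizer is $\hat v$. Since coordinate $j$ can be decreased, optimality gives $\hat v_j\le0$. Therefore $z_j=v_j(t+1)-v_j^\star\le r_t+b$.

In all cases, then, $\max_iz_i\le r_t+b$, and $v_i(t+1)=v_i^\star+z_i\le2b+r_t$ for every $i$. The lower bound is symmetric. ∎

**Lemma 4 ($\Pi_{\rm dual}$ refutes its model).** *The second step of every probe has prediction error greater than $2\eta$.*

*Proof.* Suppose the probe starts at step $t$. By (9), $\lambda^\top(v(t)+X^\star u^\star)\le b\|\lambda\|_1$. Evaluating the second line of (5) at $u^\star$ gives

$$3n\eta<\psi_t\le\lambda^\top(\hat X_t-X^\star)u^\star\le2n\|(\hat X_t-X^\star)\lambda\|_\infty.$$

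The last inequality uses the symmetry of both matrices and $\|u^\star\|_1\le2n$. The second step has $u=2\lambda$ and the same model. Its error is at least $2\|(\hat X_t-X^\star)\lambda\|_\infty-\eta>2\eta$. ∎

To handle arbitrarily small margins we use optimism, as in bandit problems [19]. We make no claim that the resulting controller is computationally efficient. Let $\mathcal X$ be the set of matrices (1) allowed by Assumption 2.

**Lemma 5 (Packing bound).** *Let $\epsilon>0$. Let $P_i$ be the largest number of $i$th rows of matrices in $\mathcal X$ whose pairwise $\ell_1$ distances exceed $\epsilon/2$. Then $M^\star(\mathcal T)\le\sum_iP_i$.*

*Proof.* At step $t$, choose $\hat X_t\in\mathcal X$ and $u(t)\in Q_t$ such that

$$\|v(t)+\hat X_tu(t)\|_\infty\le b,\qquad \|y(\tau)-\hat X_tu(\tau)\|_\infty\le\eta\quad(1\le\tau<t).$$

The pair $(X^\star,u^\star)$ shows that this is possible. A violation at bus $i$ implies $|y_i(t)-(\hat X_tu(t))_i|>\eta+\epsilon$. Every later model fits this observation within $\eta$. Since $\|u(t)\|_\infty\le2$, its $i$th row is more than $\epsilon/2$ from that of $\hat X_t$. So bus $i$ violates the limit at most $P_i$ times. ∎

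Call $\hat X$ *accurate* if every row of $\hat X-X^\star$ has $\ell_1$ norm at most $\epsilon/4$. A controller *follows* $\hat X$ if it minimizes $\|v(t)+\hat Xu\|_\infty$ over $Q_t$.

**Lemma 6.** *A controller makes no mistake while following an accurate model.*

*Proof.* For all $u\in Q_t$, $\|(\hat X-X^\star)u\|_\infty\le\epsilon/2$. By (9), the predicted deviation is at most $b+\epsilon/2$. The realized deviation is at most $b+\epsilon+\eta=B$. ∎

### C. Proofs of the main theorems

By comparing volumes, an $\ell_1$ ball of radius $D$ in $\mathbb R^k$ contains at most $(1+2D/r)^k$ points with pairwise distances exceeding $r$. We use this bound twice.

*Proof of Theorem 1.* For part 1, fix $0<\delta<\min\{b,|\epsilon|/2\}$. Attach bus 1 to the substation with $2x_1=\eta/2$, and bus 2 to bus 1 with $2x_2=\delta$. Attach all other buses to the substation with $2x_j=\delta$ and no disturbance. The row sums are at most $\eta+\delta\le D$. Set

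$$v^{\mathrm{par}}_1=\xi+(b-\delta),\qquad v^{\mathrm{par}}_2=\xi-(b-\delta).$$

Here $\xi(t)=0$ for even $t$, and $\xi(t)=\pm\eta$ with $\xi(t)(q_1(t)+q_2(t))\ge0$ for odd $t$. Assumption 1 holds, and $q_1=q_2=-\xi/\eta$ verifies Assumption 3. At every odd step, one of the two deviations is at least $b+\eta-2\delta>B$ in magnitude.

For part 2, the instances of Lemma 1 force at least

$$\lfloor\kappa N\rfloor/4\ \ge\ (\kappa N-1)/4 \tag{11}$$

expected mistakes. Take $N=\lfloor e^{\kappa n}/n\rfloor$. If $\kappa n\ge1$ and $N\ge1$, then $\kappa N\ge e^{\kappa n}/n^2-1$, which gives the lower bound. Otherwise the claimed lower bound is negative. The upper bound follows from Lemma 5 and $P_i\le(1+4D/\epsilon)^n$.

For part 3, Lemma 3 shows that a mistake requires $r_t>B-2b=\eta+(\epsilon-b)$. Apply Lemma 2 with $\theta=\epsilon-b$. ∎

*Proof of Theorem 2.* Fix a tree and a bus $i$. Let $0=j_0,j_1,\dots,j_k=i$ be the path from the root, and put $\mu_l=\mathbf 1_{S_{j_l}}/|S_{j_l}|$ for $l\ge1$. By (1), row $i$ equals $\sum_lz_l\mu_l$, where $z_l\ge0$ and $\sum_lz_l\le D$. The sets $S_{j_l}$ are nested, so for $l<l'$,

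$$\|\mu_l-\mu_{l'}\|_1=2\left(1-\frac{|S_{j_{l'}}|}{|S_{j_l}|}\right)\le2\ln\frac{|S_{j_l}|}{|S_{j_{l'}}|}. \tag{12}$$

For part 1, group the indices by the value of $\lfloor16K\ln|S_{j_l}|\rfloor$, in the manner of Birgé's partition [20]. There are at most $1+16K\ln n$ groups. Replacing each $\mu_l$ by a fixed representative of its group moves the row by at most $D/(8K)=\epsilon/8$. Rows more than $\epsilon/2$ apart therefore have vectors of total group weights more than $\epsilon/4$ apart. Each tree thus contributes at most $(1+8K)^{1+16K\ln n}$ to $P_i$, and Lemma 5 applies.

For part 2, play $q(1)=-\mathbf 1$ and $q(2)=\mathbf 1$. Then $f=y(2)/2$ satisfies $f=X^\star\mathbf 1+e$ with $\|e\|_\infty\le\eta/2$. Set $f_0=e_0=0$, and for each candidate tree form

$$\hat X=\sum_j\frac{f_j-f_{\pi(j)}}{|S_j|}\mathbf 1_{S_j}\mathbf 1_{S_j}^\top.$$

For the true tree, (10) with $p=\mathbf 1$ shows that row $i$ of $\hat X-X^\star$ is

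$$\sum_{l=1}^k(e_{j_l}-e_{j_{l-1}})\mu_l=e_i\mu_k+\sum_{l=1}^{k-1}e_{j_l}(\mu_l-\mu_{l+1}).$$

By (12), its $\ell_1$ norm is at most $\frac\eta2(1+2\ln n)\le\epsilon/4$. Now follow the candidate models in turn, discarding each at its first mistake. By Lemma 6, the true tree is never discarded. There are at most $2+(N-1)$ mistakes.

Part 3 is (11), since Theorem 4 holds for controllers that know the entire list of instances. ∎

*Proof of Theorem 3.* In the stated range, $\nu=\eta/2$ and $a=\epsilon+3\eta\le2\epsilon$. Hence $\nu/a\ge\eta/(4\epsilon)$ and $\kappa\ge\eta^2/(1024\epsilon^2)$. Theorem 1 gives the lower bound in part 1. Lemma 1 with $N=\lfloor e^{\kappa n}/n\rfloor$ gives part 3.

For the upper bound in part 1, let $\ell=\lfloor\epsilon^2/(48\eta^2)\rfloor\ge1$. Split the buses into $k=\lceil n/\ell\rceil\le1+96n\eta^2/\epsilon^2$ blocks of size at most $\ell$. There is a list $H$ of $O(n^2)$ sign vectors such that any four coordinates of a uniformly chosen member are independent uniform signs [21]. Let $U$ contain all vectors obtained from members of $H$ by flipping whole blocks, so $|U|\le2^k|H|$.

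For $z\in\mathbb R^n$, a block $A$ and a uniform $h\in H$, the variable $Z=z_A^\top h_A$ has $\mathbb EZ^2=\|z_A\|_2^2$ and $\mathbb EZ^4\le3\|z_A\|_2^4$. Hölder's inequality, $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$, gives $\mathbb E|Z|\ge\|z_A\|_2/\sqrt3$. Therefore

$$\max_{p\in U}z^\top p\ \ge\ \sum_A\mathbb E|z_A^\top h_A|\ \ge\ \frac{\|z\|_1}{\sqrt{3\ell}}.$$

For each $p\in U$, play $-p$ and then $p$. Choose any $\hat X$ that fits all these observations within $\eta$. Then $\|(\hat X-X^\star)p\|_\infty\le\eta$ for all $p\in U$, so each row of the error has $\ell_1$ norm at most $\eta\sqrt{3\ell}\le\epsilon/4$. Following $\hat X$ from then on gives at most $2|U|$ mistakes in total.

For part 2, call a step exceptional if it belongs to a probe or has $r_t>2\eta$. By Lemma 4 and Lemma 2 with $\theta=\eta$, there are at most $8n^2D^2/\eta^2$ such steps. At any other step, each violating bus has $|\hat v_i|-b>\epsilon-\eta$. These excesses sum to at most $\psi_t\le3n\eta$, which bounds the number of violating buses. ∎

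## V. Case Study

The disturbance in Theorem 4 cancels small differences between two feeders. A converter that balances their voltages does the same. We now show analytically that such a device produces the barrier under exact AC power flow, without noise or load variation.

### A. Setup

We work in per unit, and in this section $b$ refers to voltage magnitudes. Let $0<b\le1/20$ and $0<\rho\le1/16$. Let $n\ge2/\rho$ be even, and put $x=4b/n$. The network is as follows.

- The substation has voltage $1$ and feeds two hubs, $+$ and $-$, through reactances $x$.
- Inverter $k\in\{1,\dots,n\}$ injects reactive power $q_k\in[-1,1]$ and connects to hub $\sigma_k$ through reactance $x$. The unknown wiring $\sigma$ assigns $n/2$ inverters to each hub.
- Hub $\pm$ also feeds a weak bus through reactance $2b$. This bus injects a constant reactive current $\pm1$.
- An autonomous converter transfers a reactive current of magnitude at most $\rho n$ between the hubs. It equalizes their voltages as far as this rating permits.

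The controller measures every bus voltage exactly but has no telemetry from the converter. The converter's rating is a fraction $\rho$ of the total inverter rating.

Lines are lossless and no active power flows. With all phase angles zero, the AC equations say that $q_k=V_kI_k$, and that the voltage rise along a line equals its reactance times the reactive current injected below it. Define $\phi(z)=\operatorname{sgn}(z)(|z|-\rho n)_+$. The hub voltages $U_\pm$ and inverter voltages $V_k$ then satisfy

$$U_\pm=1+\tfrac x2\mathbf 1^\top I\pm x\,\phi\big(\tfrac12\sigma^\top I+1\big),\qquad V_k=U_{\sigma_k}+xI_k,\qquad I_k=\frac{q_k}{V_k}. \tag{13}$$

The weak buses have voltages $U_\pm\pm2b$.

### B. Results

**Theorem 5.** *For every $q\in Q$, (13) has a unique solution with $V\in[\frac12,\frac32]^n$. For every wiring, some action keeps all voltages within $b(1+4/n)$ of nominal. However, every controller has a wiring on which, with probability at least $1/2$, some voltage deviates by at least $2b$ at each of the first $\lfloor\frac14e^{\rho^2n/16}\rfloor$ steps.*

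*Proof.* Regard (13) as a fixed-point equation for $V$. On the stated cube, $\|I\|_\infty\le2$. The image therefore lies within $x(2n+3)\le9b<1/2$ of $\mathbf 1$. The Lipschitz constant in $\ell_\infty$ is at most $4x(n+1)\le17b<1$. The contraction mapping theorem gives existence and uniqueness.

Next, let $\theta=\frac12+2\rho+\frac2n<\frac34$ and $I=-\theta\sigma$. Then $\phi(\frac12\sigma^\top I+1)=-n/4$, so $U_\pm=1\mp b$. The weak buses are at $1\pm b$, and $|V_k-1|\le b+x$. The injections $q_k=V_kI_k$ lie in $[-1,1]$ and produce this solution.

Finally, delete the term involving $\phi$ from (13). The same contraction argument gives a reference solution with currents $I^\circ(q)$, and none of its voltages depends on $\sigma$. If $|\sigma^\top I^\circ(q)|\le\rho n$, the deleted term vanishes, because $1\le\rho n/2$. The reference solution is then the true one.

Pair the inverters, and send the two members of each pair to opposite hubs by independent fair coins. For fixed $q$, Hoeffding's inequality gives

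$$\Pr\big[|\sigma^\top I^\circ(q)|>\rho n\big]\le2e^{-\rho^2n/16}.$$

Run the controller on the reference system, where its actions are independent of $\sigma$. By a union bound, the real run agrees with this run for the stated number of steps with probability at least $1/2$. By averaging, the same holds for some fixed wiring. Throughout these steps $U_+=U_-$, so the weak buses differ by $4b$. ∎

## VI. Conclusion

For linearized radial grids with identical inverters and worst-case disturbances, not knowing the topology moves the threshold for polynomially many violations from $b+\eta$ to $2b+\eta$. Between these limits, communication, probing and computation do not avoid exponential cost. For fixed parameters, a polynomially long list of candidate topologies does avoid it.

The lower bounds have small constants and concern grids with many small inverters, so they do not conflict with the good performance reported on 56 buses in [8]. For randomized controllers, they use disturbances or devices that respond to the current injection. We do not claim them for loads that are independent of the controller's random choices. The boundary cases $\epsilon=0$ and $\epsilon=b$ remain open. Another open direction is to find the fewest additional measurements, such as telemetry from autonomous devices, that remove the exponential regime.
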